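# Distributional Learning of Context-Free Tree Grammars with Unrestricted Copying

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the two learning theorems of Kasprzik and Yoshinaka for simple context-free tree grammars to inside-out grammars with no restriction on the amount or shape of copying. With copying, one tree can have exponentially many decompositions into a substructure and an environment, and earlier learners restricted copying in order to enumerate them. We replace enumeration by interpolation from a bounded number of examples. For fixed parameters, this gives polynomial-time learners for a substitutable class, from positive data, and for all grammars with the finite environment property, from positive data and membership queries.

## 1 Introduction

Grammatical inference studies how a grammar can be recovered from partial information about its language. Beyond the regular languages, one of its main methods is *distributional learning*: the learner cuts examples into substructures and environments and builds a grammar from the ways in which the pieces recombine [3, 4, 19].

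Kasprzik and Yoshinaka [11] carried this method over to *simple* context-free tree grammars (SCFTGs), which neither copy nor delete subtrees. They proved that $r$-substitutable SCFTGs are efficiently learnable from positive data, and that SCFTGs with the $p$-finite environment property ($p$-FEP) are efficiently learnable from positive data and membership queries. They left the case of duplicated subtrees open.

The difficulty is that the equal subtrees of an example can be divided into copies and coincidences in exponentially many ways. Later work therefore restricts copying. Yoshinaka [20] treats some subclasses of inside-out (IO) context-free tree grammars, and Clark and Yoshinaka [6] limit copying in the contexts of parallel multiple context-free grammars. Clark, Kanazawa, Kobele and Yoshinaka [5] identify two classes of nonlinear tree grammars for which substructures and contexts can be extracted in polynomial time. Kanazawa and Yoshinaka [9] treat almost linear abstract categorial grammars whose nonlinearity is bounded on either the context side or the substructure side.

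We show that IO context-free tree grammars need no such restriction. Let $r$ bound the rank of nonterminals and $q$ the number of nonterminals on the right-hand side of a rule.

- Theorem 1 learns *generically $r$-substitutable* languages from positive data, with a characteristic sample whose cardinality is linear in the number of rules. The theorem has two modes. One strictly extends Theorem 1 of [11], and the other allows arbitrary copying.
- Theorem 2 learns every grammar with the $p$-FEP from positive data and membership queries. Copying, deletion and permutation are all unrestricted. It strictly extends Theorem 2 of [11].

Both learners have polynomial update time for fixed $p,q,r$. Such a bound can be met trivially by postponing work [15], so we also give explicit samples, built from derivations of linear height, that suffice to construct the required rules.

The outer loops of our algorithms follow [4, 11, 19]. Our interpolation is related to anti-unification [16], and the chain bound in Lemma 3 is known from unification theory [12, 13]. The new step is to attach to each nonterminal a set of arguments on which the examples determine its behaviour, and to admit only rules that stay inside these sets.

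Section 2 fixes notation. Section 3 develops interpolation and then presents the two learners. Section 4 discusses the scope of the results.

## 2 Preliminaries

### 2.1 Trees and Substitutions

Fix a finite ranked alphabet $\Sigma$ whose set $\mathbb T$ of trees has at least two elements. For $D\subseteq\mathbb T$, let $Sub(D)$ be the set of subtrees of members of $D$. For finite $D$, let $\|D\|$ be its total number of nodes.

An *$m$-stub* is a tree over $\Sigma$ and the rank-0 variables $x_1,\dots,x_m$. Unlike in [11], a variable may occur any number of times, including zero. The set of $m$-stubs is $\mathbb S^m$. An $m$-stub is *non-deleting* if every variable occurs. It is *simple* if every variable occurs exactly once, in the order $x_1,\dots,x_m$.

We write $s[\vec t\,]$ for the result of substituting $t_i$ for each $x_i$, and extend this notation to tuples and sets. Two stubs *agree on* $U\subseteq\mathbb T^m$ if they have the same value at every tuple in $U$.

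The *profile* of a stub is the left-to-right word of its variable occurrences, keeping only the first two occurrences of each variable. For each $m$ there are finitely many profiles.

**Lemma 1.** *The profile of $s[s_1,\dots,s_m]$ is determined by the profiles of $s,s_1,\dots,s_m$.*

*Proof.* A third or later occurrence of a variable in $s$ or in some $s_i$ contributes only third or later occurrences of variables to the result. □

### 2.2 IO Context-Free Tree Grammars

In the IO mode, arguments are evaluated before they are copied. We write rules so that this order is explicit.

**Definition 1.** A *scheme* of type $(m;m_1,\dots,m_d)$ is a sequence $\rho=(\vec\pi_1,\dots,\vec\pi_d,\pi_0)$, where $\vec\pi_j$ is an $m_j$-tuple of $(m+j-1)$-stubs and $\pi_0$ is an $(m+d)$-stub. Within $\rho$ we write $z_j$ for $x_{m+j}$. The *run* of $\rho$ with stubs $s_j\in\mathbb S^{m_j}$ on an *input* $\vec t\in\mathbb T^m$ computes
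$$\vec u_j=\vec\pi_j[\vec t,v_1,\dots,v_{j-1}],\qquad v_j=s_j[\vec u_j]\qquad(j=1,\dots,d).$$
Its *$j$-th call* is $\vec u_j$, its *trace* is $(\vec t,v_1,\dots,v_d)$, and its *result* is $\pi_0[\vec t,v_1,\dots,v_d]$.

The same computation on $x_1,\dots,x_m$ gives an $m$-stub $\rho(\vec s\,)$, and the result on $\vec t$ is $\rho(\vec s\,)[\vec t\,]$.

Suppose the input and all stubs except $s_j$ are fixed. Then the $j$-th call is fixed, and the trace and result arise by substituting $v_j$ into fixed 1-stubs. The 1-stub that gives the result is the *$j$-th residual*.

**Definition 2.** An *$(r,q)$-CFTG* is a tuple $G=\langle\Sigma,N,I,P\rangle$. Here $N$ is a finite set of nonterminals of rank at most $r$, and $I\subseteq N$ consists of nonterminals of rank 0. The finite set $P$ consists of rules $A\to\rho(B_1,\dots,B_d)$, where $d\le q$ and the type of $\rho$ lists the ranks of $A,B_1,\dots,B_d$.

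The stub languages $\mathcal L_A$ are the least sets with $\rho(\mathcal L_{B_1},\dots,\mathcal L_{B_d})\subseteq\mathcal L_A$ for all rules. We put $\mathcal L(G)=\bigcup_{A\in I}\mathcal L_A$. The *height* of a derivation is the height of its tree of rules.

Numbering the nonterminal occurrences of an ordinary rule from the inside out turns it into a scheme, and Definition 2 then gives the usual IO semantics [7]. A scheme may also use $z_j$ repeatedly. This gives no new languages, since ordinary rules can simulate it with auxiliary nonterminals whose arguments are $x_1,\dots,x_m,z_1,\dots,z_j$.

A scheme is *non-deleting* if each $x_i$ and $z_j$ occurs in it. It is *simple* if each occurs exactly once and $\rho(\vec s\,)$ is simple whenever all $s_j$ are. Both properties depend only on the profiles of the stubs in the scheme.

A *mode* $\mu$ is either "simple" or "non-deleting". When run with $\mu$-stubs, a $\mu$-scheme produces a $\mu$-stub, and its residuals are $\mu$-stubs. A grammar has mode $\mu$ if all its schemes do. The $r$-SCFTGs of [11], in the normal form assumed there, are simple $(r,2)$-CFTGs.

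A grammar is *trim* if

- every nonterminal $A$ is reachable from $I$ and has $\mathcal L_A\ne\emptyset$,
- each variable of $A$ occurs in some member of $\mathcal L_A$, and
- in each scheme, every $z_j$ occurs.

Trim grammars have the following property.

> (∗) Suppose that for each $B$, every variable of $B$ occurs in some member of a nonempty set $K_B$ of stubs. For any rule $A\to\rho(B_1,\dots,B_d)$ and any $j$, stubs $s_k\in K_{B_k}$ for $k>j$ can be chosen so that the $j$-th residual is non-deleting.

Indeed, $z_j$ occurs in $\pi_0$ or in the $i$-th entry of some $\vec\pi_k$ with $k>j$. In the second case, choose $s_k$ containing $x_i$ and continue with $z_k$.

Every grammar can be trimmed. First remove nonterminals with empty languages. Next remove each variable of $A$ that is absent from $\mathcal L_A$, along with the corresponding entries of calls. Then repeatedly remove calls whose $z_j$ no longer occurs. By the argument for (∗), no removed variable of $A$ remains in a scheme for $A$. Finally remove unreachable nonterminals.

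If each nonterminal is first split according to the set of variables in the stub it derives, trimming gives an equivalent non-deleting $(r,q)$-CFTG. So the non-deleting mode covers all IO languages.

The following parsing argument is standard (cf. [2]).

**Proposition 1.** *For fixed $r,q$, whether $t\in\mathcal L(G)$ is decidable in time polynomial in the sizes of $t$ and the $(r,q)$-CFTG $G$.*

*Proof.* Identifying all trees that are not subtrees of $t$ gives a quotient algebra $Q=Sub(\{t\})\cup\{\bot\}$. For each $A$ of rank $m$, compute by least fixed point iteration the pairs $(\vec u,v)\in Q^m\times Q$ such that some member of $\mathcal L_A$ maps $\vec u$ to $v$. This is exact because the stubs in a run are chosen independently and each is applied once. A rule application ranges over at most $r+q$ elements of $Q$. □

## 3 Distributional Learning with Unrestricted Copying

Throughout this section $G_*=\langle\Sigma,N,I,P\rangle$ is the target $(r,q)$-CFTG, and $L_*=\mathcal L(G_*)$ is nonempty. Constants and degrees of polynomials may depend on $p,q,r$.

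### 3.1 Decomposition and Interpolation of Trees

**Definition 3.** An *$m$-environment* is a pair $e=\langle c,\vec t\,\rangle$ of a non-deleting 1-stub $c$ and an *input* $\vec t\in\mathbb T^m$. For $s\in\mathbb S^m$, put
$$e\odot s=c[s[\vec t\,]].$$
We say that $e$ *accepts* a stub, or a set of stubs, if all resulting trees lie in $L_*$. It is a *$\mu$-environment* if $c$ is a $\mu$-stub. The *trivial* environment is $\langle x_1,()\rangle$. For a set $F$ of environments, $in(F)$ is the set of their inputs.

The environments of [11] are our simple ones.

*Example 1.* A tree with $n$ leaves labelled $b$ equals $c[b]$ for $2^n-1$ non-deleting stubs $c$. Thus neither environments nor stubs can be listed in polynomial time. However, $c$ is determined once $c[u]$ is also known for one tree $u\neq b$.

**Lemma 2.** *Fix $m$. Given a nonempty list of pairs $(\vec u_i,v_i)\in\mathbb T^m\times\mathbb T$ and a profile, one can in polynomial time find a stub $s$ of that profile with $s[\vec u_i]=v_i$ for all $i$, or report that none exists.*

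*Proof.* The variable $x_j$ satisfies the equations exactly when each $v_i$ is the $j$-th entry of $\vec u_i$. A stub $f(s_1,\dots,s_k)$ satisfies them exactly when all $v_i$ have root $f$ and each $s_h$ satisfies the equations for the $h$-th children.

Process the positions common to all $v_i$ bottom-up, storing one solution for each attainable profile. Combine children from left to right, again keeping one choice per profile. There are constantly many profiles, and no solution is larger than $v_1$. □

A subset of $\mathbb T^m$ is *closed* if it is the solution set of a system of equations between $m$-stubs. Let $cl(U)$ be the least closed superset of $U$. Note that $cl(\emptyset)=\emptyset$ and that stubs which agree on $U$ agree on $cl(U)$. The preimage of a closed set under a tuple $\vec\pi$ of stubs is closed, so
$$\vec\pi[cl(U)]\subseteq cl(\vec\pi[U]).\tag{1}$$

A set $K$ of stubs *spans* $s$ *on* $Z$ if $s[\vec t\,]\in cl(K[\vec t\,])$ for all $\vec t\in Z$. For nonempty $K$, part (b) below shows what this means: wherever in $Z$ all members of $K$ have the same value, $s$ has that value too.

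**Lemma 3.**

(a) *A strict chain of nonempty closed subsets of $\mathbb T^m$ has at most $m+1$ members. Hence every $U\subseteq\mathbb T^m$ has a subset of at most $m+1$ tuples with the same closure.*

(b) *Two 1-stubs that agree on two distinct trees are equal. The closed subsets of $\mathbb T$ are $\emptyset$, the singletons and $\mathbb T$.*

(c) *For fixed $m$ and finite nonempty $U,K$, one can decide in polynomial time whether $\vec t\in cl(U)$ and whether $K$ spans $s$ on $cl(U)$.*

*Proof.* A *solved form* designates some variables as free and equates each other variable with a stub in the free ones. To add an equation to a solved form, first rewrite it in the free variables. If its sides are identical, nothing changes. Otherwise, by the unification theorem [17], either there is no solution, or a most general unifier gives an equivalent solved form with fewer free variables. In both of these cases the solution set shrinks, since $|\mathbb T|\ge2$.

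Start with $m$ free variables and add the equations of a descending chain one at a time. Each strict step to a nonempty set uses up a free variable, which proves the chain bound. The subset in (a) is obtained by adding tuples while the closure grows. Taking $m=1$ gives (b).

For (c), begin with all variables free. While some free coordinate equals, throughout $U$, a stub in the other free coordinates, declare it non-free. Lemma 2 decides this condition. At the end, use Lemma 2 to express every non-free coordinate in the free ones.

The resulting solved form holds on $U$. Suppose an equation valid on $U$ did not follow from it. Unification would then express a free coordinate in the others throughout $U$, contrary to termination. So the solved form defines $cl(U)$, which settles the first question.

Now add the equations saying that all members of $K$ agree. Then $K$ spans $s$ on $cl(U)$ exactly when this system is unsolvable or its solved form makes $s$ identical to a member of $K$. At most $m$ variables are eliminated, so all sizes stay polynomial. □

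**Definition 4.** For finite $D\subseteq\mathbb T$, let $Int^m(D)$ be the set of outputs of a fixed deterministic algorithm for Lemma 2, taken over all profiles and all nonempty lists of at most $m+1$ pairs from $Sub(D)^m\times Sub(D)$. A scheme is *over $D$* if each of its stubs lies in the set $Int^k(D)$ of the appropriate rank $k$.

**Lemma 4.** *For fixed $m$, the set $Int^m(D)$ is computable in time polynomial in $\|D\|$ and is monotone in $D$. If $\emptyset\ne U\subseteq Sub(D)^m$ and $s[U]\subseteq Sub(D)$, then some $s'\in Int^m(D)$ has the profile of $s$ and agrees with $s$ on $cl(U)$.*

*Proof.* There are $O(\|D\|^{(m+1)^2})$ lists, and enlarging $D$ only adds lists. For the last claim, interpolate $s$ on the subset of $U$ given by Lemma 3(a). □

Such an interpolant can differ from $s$ outside $cl(U)$. We must therefore control the calls made during a derivation. The next lemma reduces this task to finitely many runs.

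**Lemma 5.** *Fix a scheme $\rho$, an input $\vec t$, nonempty stub sets $K_j$ and closed sets $Z_j$. Let $Y$ be the set of traces of the runs on $\vec t$ with stubs from $K_1\times\dots\times K_d$. Suppose that in all these runs, the $j$-th call lies in $Z_j$ for every $j$.*

*If $K_j$ spans $s_j$ on $Z_j$ for every $j$, then the run with $\vec s$ has its trace in $cl(Y)$, its $j$-th call in $Z_j$ for every $j$, and its result in $cl(\rho(K_1,\dots,K_d)[\vec t\,])$.*

*Proof.* By (1), the first conclusion implies the other two. We show by induction on $j$ that the trace lies in $cl(Y)$ for every run that uses $s_1,\dots,s_j$ followed by members of $K_{j+1},\dots,K_d$. The case $j=0$ is immediate.

For the step, fix all stubs except the $j$-th. The call $\vec u_j$ does not depend on that stub, so it lies in $Z_j$ by the induction hypothesis. The values $v_j$ that put the trace in $cl(Y)$ form a closed set. By the induction hypothesis this set contains $K_j[\vec u_j]$. Hence it contains $s_j[\vec u_j]$. □

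### 3.2 Characteristic Samples

One sample construction serves both learners. Let $G_*$ be trim. A family $(X_A)_{A\in N}$ of stub sets is *sound* if

- $X_A\subseteq L_*$ for $A\in I$, and
- $\rho(X_{B_1},\dots,X_{B_d})\subseteq X_A$ for every rule $A\to\rho(B_1,\dots,B_d)$.

The least sound family is $(\mathcal L_A)$. Fix a sound family and, for each $A$, a possibly empty set of at most $p$ *seed* environments that accept $X_A$.

**Kernels.** For $A$ of rank $m$, choose a nonempty *kernel* $K_A\subseteq X_A$ that spans every member of $X_A$ on $\mathbb T^m$ and in which every variable occurs.

At most $2m+2$ stubs are needed. Start with one stub, and add a member of $X_A$ whenever it is not yet spanned. Each addition shrinks the closed set on which all chosen stubs agree, so there are at most $m+1$ additions. At most $m$ further stubs supply the variables.

**Environments.** Initially let $F_A$ consist of the seeds, together with the trivial environment if $A\in I$. Repeat the following step while possible.

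> Find a rule $A\to\rho(B_1,\dots,B_d)$, an environment $\langle c,\vec t\,\rangle\in F_A$, and a run on $\vec t$ with kernel stubs whose $j$-th call $\vec u$ lies outside $cl(in(F_{B_j}))$. Using (∗), rechoose the later kernel stubs so that the $j$-th residual $c_j$ is non-deleting. Add $\langle c[c_j],\vec u\rangle$ to $F_{B_j}$.

By soundness, every member of $F_A$ accepts $X_A$. By Lemma 3(a), the process ends with $|F_A|\le p+r+1$. By reachability, no $F_A$ is empty. Put $Z_A=cl(in(F_A))$ and
$$D_*=\bigcup_{A\in N}F_A\odot K_A\ \cup\bigcup_{A\to\rho(B_1,\dots,B_d)\in P}F_A\odot\rho(K_{B_1},\dots,K_{B_d}).$$

**Lemma 6.** *We have $D_*\subseteq L_*$ and $|D_*|=O(|P|)$. If $X_A=\mathcal L_A$ for all $A$, the kernels can be chosen so that every member of $D_*$ has the form $e\odot s$, where $e$ is a seed or the trivial environment of an initial symbol, and $s$ has a derivation of height at most $(3r+3)|N|+1$.*

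*Proof.* The inclusion follows from soundness. Since $|N|\le|P|$,
$$|D_*|\le(p+r+1)\bigl(2r+2+(2r+2)^q\bigr)|P|.$$

For the height bound, start with all $K_A$ empty. For a rule $A\to\rho(B_1,\dots,B_d)$, add a stub $s\in\rho(K_{B_1},\dots,K_{B_d})$ to $K_A$ whenever $K_A$ does not span $s$ everywhere or $s$ contains a variable absent from $K_A$. As above, each set receives at most $2r+2$ stubs. So all added stubs have derivations of height at most $(2r+2)|N|$.

We claim that at termination, for each $s\in\mathcal L_A$, the set $K_A$ spans $s$ everywhere and contains occurrences of all variables of $s$. Use induction on a derivation $s=\rho(\vec s\,)$. Lemma 5, with each $Z_j$ the whole space, gives
$$s[\vec t\,]\in cl(\rho(K_{B_1},\dots,K_{B_d})[\vec t\,])\subseteq cl(K_A[\vec t\,]).$$
A variable of $s$ reaches the result through a chain of distinct calls, using one variable of $s_j$ at each. Members of the $K_{B_j}$ containing those variables also carry it to the result, so it occurs in $K_A$. Thus the $K_A$ are kernels.

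Finally, at most $(r+1)|N|$ environments are added. Each comes from an earlier environment by one rule application with kernel stubs. Adding these heights gives the bound. □

**Lemma 7.** *Let $D\supseteq D_*$ be finite. For each $\vec t\in in(F_A)$, the entries of $\vec t$ and the trees in $K_A[\vec t\,]$ lie in $Sub(D)$.*

*Moreover, each rule $A\to\rho(B_1,\dots,B_d)$ admits a scheme $\rho'$ over $D$, with the same type and profiles as $\rho$, that has the following property. Let $\vec t\in Z_A$ and $s_j\in X_{B_j}$, and let $s'_j$ agree with $s_j$ on $Z_{B_j}$. Then the run of $\rho'$ with $\vec s\,'$ on $\vec t$ has its $j$-th call in $Z_{B_j}$ for all $j$, and its result is $\rho(\vec s\,)[\vec t\,]$.*

*Consequently the grammar $G'$, obtained by replacing each $\rho$ by $\rho'$, generates every tree in $L_*$.*

*Proof.* The first claim holds because $F_A\odot K_A\subseteq D$ and every variable occurs in $K_A$.

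Let $Y$ be the set of traces of $\rho$ with kernel stubs on inputs from $in(F_A)$. The results of these runs lie in $Sub(D)$. So does each $v_j$: by (∗), we can change the later kernel stubs so that $v_j$ occurs in the result. So does the $i$-th entry of the $j$-th call, by also choosing $s_j$ to contain $x_i$.

By Lemma 4, each stub of $\rho$ has an interpolant of the same profile that agrees with it on $Y$, and hence on $cl(Y)$. These interpolants form $\rho'$.

Let $\vec t\in Z_A$. By (1), the traces of $\rho$ on $\vec t$ with kernel stubs lie in $cl(Y)$. Their calls lie in the sets $Z_{B_j}$, by (1) and the stopping condition for the environments. By Lemma 5, both facts also hold for the run of $\rho$ with $\vec s$. Induction on $j$ now shows that the run of $\rho'$ with $\vec s\,'$ has the same calls and the same values $v_j$. It therefore has the same result.

By induction on derivations, every $s\in\mathcal L_A$ agrees on $Z_A$ with some stub derived from $A$ in $G'$. For $A\in I$ we have $Z_A=\{()\}$, so this agreement is equality. □

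### 3.3 Generically Substitutable Tree Languages

A *presentation* of $L_*$ is a sequence $t_1,t_2,\dots$ that lists exactly its members. We write $D_n=\{t_1,\dots,t_n\}$. A learner *identifies $L_*$ in the limit* [8] if, on every presentation, its conjectures eventually equal one fixed grammar for $L_*$.

In [11], a language is *$r$-substitutable* if any two simple stubs of rank at most $r$ that share an accepting simple environment have the same accepting simple environments. Neither direct extension of this condition is suitable for copying.

If the condition is imposed on copying environments too, then $h(u,u),h(v,v)\in L_*$ force $h(u,v)\in L_*$. This rules out even the simplest copy language.

If it is left unchanged, identification fails. For $r=1$, consider any subset of the IO language $\{h(a^n(b),a^n(b))\mid n\ge0\}$. Two distinct simple stubs that share an accepting simple environment must each contain $h$ and a complete branch, so they have no other such environment. All these subsets therefore satisfy the condition. But an infinite language cannot be identified together with all its nonempty finite subsets [1, 8].

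We require a substitution to be valid only when the observations determine its outcome.

**Definition 5.** The language $L_*$ is *generically $r$-substitutable in mode $\mu$* if the following holds for every rank $m\le r$. Let $F$ be a finite set of $\mu$-environments, $K$ a finite set of $\mu$-stubs, $e=\langle c,\vec t\,\rangle$ a $\mu$-environment and $s$ a $\mu$-stub. If $F\odot K$, $F\odot s$ and $e\odot K$ are contained in $L_*$, and
$$\vec t\in cl(in(F)),\qquad s[\vec t\,]\in cl(K[\vec t\,]),\tag{2}$$
then $e\odot s\in L_*$.

The first part of (2) ensures that the values of $s$ on $in(F)$ determine $s[\vec t\,]$. The second ensures that the values of $c$ on $K[\vec t\,]$ determine $c[s[\vec t\,]]$.

Since (2) forces $F$ and $K$ to be nonempty, every $r$-substitutable language is generically $r$-substitutable in the simple mode. The converse fails for $\{b,a(b)\}$. That language is not 0-substitutable, but whenever an accepted set $K[\vec t\,]$ has two elements, only one environment accepts $K$.

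*Example 2.* Consider the non-deleting $(1,2)$-CFTG with initial symbol $S$ and rules
$$S\to h(z_1,A(z_1))\ \text{ with }z_1=B,\qquad B\to b\mid a(B),$$
$$A(x_1)\to g(x_1)\mid f(x_1,A(x_1),A(x_1)).$$
Put $W=\{a^n(b)\mid n\geq0\}$ and $M_w=\mathcal L_A[w]$. Then $L_*=\{h(w,u)\mid w\in W,\ u\in M_w\}$. Its trees have an arbitrary binary skeleton in which every node carries the same *tag* $w$. Both the stubs of $A$ and the environments in which $B$ is used contain unboundedly many copies.

No SCFTG generates $L_*$. By Parikh's theorem [14], the symbol counts of an SCFTG language form a semilinear set, and the sections of such a set have a common eventual period. Here, among trees with $i$ symbols $f$, the number of symbols $a$ ranges over the multiples of $2i+2$.

We check that $L_*$ is generically 1-substitutable in the non-deleting mode. The sets $L_*$, $W$ and $M_w$ partition $Sub(L_*)$ into *blocks* of three kinds. The kind of a subtree is determined by its root symbol, and also by its position.

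If $c$ is non-deleting and $\{u\mid c[u]\in L_*\}$ has two elements, then this set is a block. For $c=x_1$ it is $L_*$. If $x_1$ occupies skeleton positions, it is $M_w$, where $w$ is the tag in $c$. If $x_1$ lies inside tags, all tags must be the same $a^k(x_1)$, and the set is $W$.

Take $F,K,e,s$ as in Definition 5. If $|K[\vec t\,]|=1$, then $e\odot s\in e\odot K$. Otherwise it suffices to show that $s[\vec t\,]$ lies in the block of $K[\vec t\,]$. If $\vec t\in in(F)$, this follows from the preceding paragraph.

In the remaining case $\vec t$ is a single tree $t$, and $F$ has distinct inputs $t',t''$. Choose $s_1\in K$ other than $x_1$. The trees $t,t',t''$ have the same kind, which is not that of $L_*$. The trees $s[t']$ and $s_1[t']$ also have a common kind.

- If $t\in M_w$, then $s_1$ contains the tag $w$, so $t'\in M_w$. Thus $s[t']$ and $s_1[t']$ lie in the same block, and replacing $t'$ by $t$ preserves this block.
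- If $t\in W$, the two inputs force all tags of $s$ to be the same $a^k(x_1)$, and all tags of $s_1$ to be the same $a^{k_1}(x_1)$. So $s[t]$ and $s_1[t]$ lie in blocks of the same kind. If these are blocks $M_w$, the tag in an environment of $F$ forces $k=k_1$, so they coincide. □

Fix $\mu$, and let $G_*$ be a trim grammar of mode $\mu$ whose language is generically $r$-substitutable in that mode. For finite $D\subseteq L_*$ we define a grammar $\mathcal G_D$.

Its nonterminals of rank $m\le r$ are the pairs $[\![U,K]\!]$ such that

- $U\subseteq Sub(D)^m$ and $1\le|U|\le r+1$, and
- $K\subseteq Int^m(D)$ consists of $\mu$-stubs and $1\le|K|\le2r+2$.

The initial symbols are those of rank 0 with $K\subseteq D$. For a $\mu$-scheme $\rho$ over $D$ with $d\le q$, we include the rule
$$[\![U,K]\!]\to\rho([\![U_1,K_1]\!],\dots,[\![U_d,K_d]\!])$$
if every $\vec s\in K_1\times\dots\times K_d$ satisfies the following conditions.

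- **R1.** On every input from $U$, the $j$-th call lies in $cl(U_j)$ for all $j$.
- **R2.** $K$ spans $\rho(\vec s\,)$ on $cl(U)$.
- **R3.** For each $\vec t\in U$, some $\mu$-stub $c\in Int^1(D)$ satisfies $\langle c,\vec t\,\rangle\odot(K\cup\{\rho(\vec s\,)\})\subseteq D$.

Each candidate rule is described by a bounded number of subtrees and interpolants, and each run involves boundedly many substitutions. By Lemmas 3 and 4, $\mathcal G_D$ is computable in polynomial time.

**Algorithm 1.** Learning generically substitutable languages

> Start with a grammar $\hat G$ for the empty language. At stage $n=1,2,\dots$:
> 1. Read $t_n$.
> 2. If $D_n\not\subseteq\mathcal L(\hat G)$, set $\hat G:=\mathcal G_{D_n}$.
> 3. Output $\hat G$.

**Lemma 8.** *If $D\subseteq L_*$, then $\mathcal L(\mathcal G_D)\subseteq L_*$.*

*Proof.* Say that $(U,K)$ *covers* a $\mu$-stub $s$ if $K$ spans $s$ on $cl(U)$ and every $\mu$-environment with input in $cl(U)$ that accepts $K$ also accepts $s$. We show by induction that $(U,K)$ covers every stub derived from $[\![U,K]\!]$. Applying this to the trivial environment proves the lemma.

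Consider a rule as above, and put $H=\rho(K_1,\dots,K_d)$. Every member of $H$ is covered by $(U,K)$: R3 supplies the set $F$ in Definition 5, and R2 supplies the second part of (2).

Now let $(U_j,K_j)$ cover $s_j$ for each $j$, and let $\vec t\in cl(U)$. By R1 and (1), Lemma 5 applies with $Z_j=cl(U_j)$. Hence
$$\rho(\vec s\,)[\vec t\,]\in cl(H[\vec t\,])\subseteq cl(K[\vec t\,]),$$
which is the spanning requirement.

Suppose a $\mu$-environment $e=\langle c,\vec t\,\rangle$ accepts $K$. Then it accepts $H$. We show by induction on $j$ that it accepts $\rho(s_1,\dots,s_j,K_{j+1},\dots,K_d)$.

For the step, fix all stubs except the $j$-th. Let $\vec u$ be the $j$-th call and $c_j$ the residual. Lemma 5 gives $\vec u\in cl(U_j)$. The $\mu$-environment $\langle c[c_j],\vec u\rangle$ accepts $K_j$ by the induction hypothesis, so it accepts $s_j$. At $j=d$ we conclude that $e$ accepts $\rho(\vec s\,)$. □

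Construct $D_*$ as in Lemma 6, with $X_A=\mathcal L_A$ and no seeds, so that $p=0$. All kernel stubs and environments then have mode $\mu$.

**Lemma 9.** *If $D_*\subseteq D\subseteq L_*$, then $\mathcal L(\mathcal G_D)=L_*$.*

*Proof.* By Lemmas 4 and 7, each member of $K_A$ has an interpolant of the same profile that agrees with it on $Z_A$. Let $K'_A$ consist of these interpolants, and represent $A$ by $[\![in(F_A),K'_A]\!]$. If $A\in I$, then $K'_A=K_A\subseteq D$, so this symbol is initial.

We check that each rule of $G'$ gives a rule of $\mathcal G_D$. Lemma 7 gives R1. It also shows that each stub in $\rho'(K'_{B_1},\dots,K'_{B_d})$ agrees on $Z_A$ with some $s\in\rho(K_{B_1},\dots,K_{B_d})$. Since $K_A$ spans $s$, R2 follows.

For R3, take $\langle c,\vec t\,\rangle\in F_A$. The stub $c$ maps $(K_A\cup\{s\})[\vec t\,]\subseteq Sub(D)$ into $D$. Lemma 4 gives a $\mu$-stub in $Int^1(D)$ with the same values there.

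Thus $L_*\subseteq\mathcal L(G')\subseteq\mathcal L(\mathcal G_D)$, and Lemma 8 gives equality. □

**Theorem 1.** *Fix $r,q$ and a mode $\mu$. Let $G_*$ be an $(r,q)$-CFTG of mode $\mu$ whose language is generically $r$-substitutable in that mode. Algorithm 1 identifies $L_*$ in the limit from positive data and updates its conjecture in time polynomial in $\|D_n\|$.*

*There is a set $D_*$ of $O(|P|)$ trees, each with a derivation of height at most $(3r+3)|N|+1$, such that $\mathcal L(\mathcal G_D)=L_*$ for every finite $D$ with $D_*\subseteq D\subseteq L_*$.*

*Proof.* Trimming preserves the mode and does not increase $|N|$ or $|P|$. Lemmas 6 and 9 therefore give the sample. By Lemma 8, no conjecture generates a tree outside $L_*$. Once $D_*$ has appeared, either the current conjecture is correct, or a missing tree eventually causes an update, which is correct by Lemma 9. A correct conjecture is never changed. The time bound follows from the construction of $\mathcal G_D$ and Proposition 1. □

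### 3.4 Finite Environment Property

The learner may now also ask whether a given tree belongs to $L_*$. We place no restriction on the mode of the target.

**Definition 6.** The grammar $G_*$ has the *$p$-FEP* if each nonterminal $A$, of rank $m$, has a set $E_A$ of at most $p$ environments of rank $m$ and a set $\Theta_A$ of profiles such that the sets
$$X_A=\{s\in\mathbb S^m\mid E_A\odot s\subseteq L_*\text{ and the profile of }s\text{ is in }\Theta_A\}$$
form a sound family.

The property in [11] is the case in which the environments are simple, $\Theta_A=\{x_1\cdots x_m\}$ and $X_A=\mathcal L_A$. Asking only for a sound family follows the "very weak" finite context property of Kanazawa and Yoshinaka [10].

Trimming preserves the $p$-FEP. Restrict $X_A$ and $\Theta_A$ to the remaining variables, and drop the other input entries from $E_A$. On the restricted stubs, each trimmed rule computes the same stub as the original rule, up to renumbering of variables. So we assume that $G_*$ is trim.

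*Example 3.* The grammar of Example 2 has the 2-FEP, with all profiles allowed. The following environments define exactly the stub languages of its nonterminals:
$$E_S=\{\langle x_1,()\rangle\},\qquad E_B=\{\langle h(x_1,g(x_1)),()\rangle\},$$
$$E_A=\{\langle h(w,x_1),w\rangle\mid w\in\{b,a(b)\}\}.$$
Hence our class contains languages that no SCFTG generates.

If $c[u]\in L_*$ holds for only one tree $u$, the examples may never determine $c$. We handle this case by allowing a second kind of condition on stubs. A *test* with *input* $\vec t$ is either

- an environment $\langle c,\vec t\,\rangle$, passed by the stubs it accepts, or
- an equation $\vec t\mapsto u$, passed by the stubs $s$ with $s[\vec t\,]=u$.

A test is *over $D$* if the entries of $\vec t$ lie in $Sub(D)$ and, respectively, $c\in Int^1(D)$ or $u\in Sub(D)$. We extend the notation $in(F)$ to sets of tests.

For finite $D\subseteq D'\subseteq L_*$ we define a grammar $\mathcal G(D,D')$. Its nonterminals of rank $m\le r$ are the pairs $[\![\Theta,F]\!]$, where $\Theta$ is a set of profiles of $m$-stubs and $F$ is a nonempty set of at most $p+r+1$ tests over $D$ with inputs of length $m$. Such a symbol is initial if $F$ contains the trivial environment.

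Let $X(\Theta,F)$ be the set of stubs that have a profile in $\Theta$ and pass all tests in $F$. Membership in this set depends only on the profile and on the values on $in(F)$.

A *candidate* is any rule
$$[\![\Theta,F]\!]\to\rho([\![\Theta_1,F_1]\!],\dots,[\![\Theta_d,F_d]\!])$$
with $d\le q$ and $\rho$ over $D$. A tuple $\vec s$ with $s_j\in X(\Theta_j,F_j)$ *refutes* the candidate if it violates one of the following conditions.

- **Q1.** On every input from $in(F)$, the $j$-th call lies in $cl(in(F_j))$ for all $j$.
- **Q2.** $\rho(\vec s\,)\in X(\Theta,F)$.

A candidate is *correct* if no tuple refutes it. The rules of $\mathcal G(D,D')$ are the candidates not refuted by any tuple with $s_j\in Int^{m_j}(D')$. By Lemmas 3 and 4, this grammar is computable in time polynomial in $\|D'\|$ using membership queries.

Condition Q2 is the familiar correctness condition. The purpose of Q1 is to make interpolants sufficient for refutation, as Lemma 11 shows.

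**Lemma 10.** *If all rules of $\mathcal G(D,D')$ are correct, its language is contained in $L_*$.*

*Proof.* By Q2 and induction, every stub derived from $[\![\Theta,F]\!]$ lies in $X(\Theta,F)$. For an initial symbol, this set is contained in $L_*$. □

**Lemma 11.** *For each incorrect candidate, there are at most $q(p+r+1)$ trees in $L_*$ whose presence in $D'$ excludes that candidate from $\mathcal G(D,D')$.*

*Proof.* Let $\vec s$ refute the candidate. For each test in $F_j$ with input $\vec t$, the tree $s_j[\vec t\,]$ is a subtree of a member of $L_*$. For an environment $e$, take the member $e\odot s_j$. For an equation, a member of $D$ suffices.

Suppose $D'$ contains these trees. By Lemma 4, some $s'_j\in Int^{m_j}(D')$ has the profile of $s_j$ and agrees with it on $cl(in(F_j))$. In particular, $s'_j\in X(\Theta_j,F_j)$.

Assume that $\vec s\,'$ does not refute the candidate. By Q1 for $\vec s\,'$ and induction on $j$, the runs with $\vec s$ and $\vec s\,'$ coincide on every input from $in(F)$. Thus $\vec s$ satisfies Q1, and $\rho(\vec s\,)$ agrees with $\rho(\vec s\,')$ on $in(F)$. These two stubs have the same profile by Lemma 1. So $\vec s$ also satisfies Q2, a contradiction. □

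Now construct $D_*$ from the family in Definition 6, using the sets $E_A$ as seeds.

**Lemma 12.** *If $D_*\subseteq D\subseteq D'\subseteq L_*$, then the correct rules of $\mathcal G(D,D')$ generate every tree in $L_*$.*

*Proof.* We turn $F_A$ into a set $F'_A$ of tests over $D$ with the same inputs. Let $e=\langle c,\vec t\,\rangle\in F_A$. By Lemma 7, the entries of $\vec t$ lie in $Sub(D)$. If $c\in Int^1(D)$, keep $e$. In particular, the trivial environment is kept.

If $c\notin Int^1(D)$, then $K_A[\vec t\,]$ is a singleton $\{u\}\subseteq Sub(D)$, because two distinct values would put $c$ in $Int^1(D)$ by Lemmas 3(b) and 4. Replace $e$ by the equation $\vec t\mapsto u$. Every member of $X_A$ passes this test, since $K_A$ spans it. Every stub that passes it is accepted by $e$.

Thus every member of $X_A$ passes $F'_A$, and every stub that passes $F'_A$ is accepted by all of $E_A$. Consequently $X(\Theta_A,F'_A)=X_A$. Represent $A$ by $[\![\Theta_A,F'_A]\!]$, which is initial if $A\in I$.

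Consider a rule $A\to\rho'(B_1,\dots,B_d)$ of $G'$ and stubs $s_j\in X_{B_j}$. Lemma 7 gives Q1 and shows that $\rho'(\vec s\,)$ agrees on $Z_A$ with $\rho(\vec s\,)\in X_A$. Their profiles coincide by Lemma 1, so Q2 holds. Hence all rules of $G'$ give correct candidates, and Lemma 7 completes the proof. □

**Algorithm 2.** Learning grammars with the $p$-FEP

> Start with $k:=1$. At stage $n=1,2,\dots$:
> 1. Read $t_n$.
> 2. While $k<n$ and $D_n\not\subseteq\mathcal L(\mathcal G(D_k,D_n))$, set $k:=k+1$.
> 3. Output $\mathcal G(D_k,D_n)$.

**Theorem 2.** *Fix $p,q,r$. Algorithm 2 identifies the language of every $(r,q)$-CFTG with the $p$-FEP in the limit from positive data and membership queries. Each update takes time polynomial in the total size of the examples read.*

*There is a set $D_*\subseteq L_*$ of $O(|P|)$ trees with the following property. If $D_*\subseteq D_{n_*}$, then the size of every conjecture and the total number of changes of conjecture are polynomial in $\|D_{n_*}\|$. When $X_A=\mathcal L_A$ for all $A$, as in [11], the set $D_*$ also satisfies the height bound of Lemma 6.*

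*Proof.* By Lemma 12, the loop never increases $k$ beyond $n_*$. So $k$ eventually reaches a final value.

For fixed $k$ the set of candidates is fixed, and rules can only disappear as $n$ grows. By Lemma 11, the conjectures stabilize on the grammar consisting of exactly the correct candidates. Its language is contained in $L_*$ by Lemma 10. It also contains every $D_n$, since otherwise $k$ would increase again. It therefore generates $L_*$.

At most $|D_{n_*}|$ different sets $D_k$ are used. Each gives polynomially many nonterminals and candidates, all of polynomial size in $\|D_{n_*}\|$. While $D_k$ is unchanged, every change of conjecture permanently removes a candidate. This gives the bounds on conjectures.

Each stage constructs at most $n$ grammars and parses $D_n$ with them, which takes polynomial time by Proposition 1. The claims about $D_*$ follow from Lemma 6. □

## 4 Conclusion

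Both learning theorems of [11] extend to grammars that duplicate subtrees without restriction. For membership queries, the finite environment property is enough. For positive data alone, substitutability has to be reformulated, and the reformulation also enlarges the learnable class of simple grammars. In neither case does the learner need to enumerate all stubs or all environments of its examples.

The degrees of our polynomials are larger than those in [11], and we have not tried to optimize them. As in [11], the sample bounds do not limit the number of nodes polynomially, since a small grammar may generate just one very large tree. We do not claim to subsume distributional properties defined relative to the special stub families of [5], and we do not treat the higher-order types of [9]. Extending interpolation to those types, or to the richer descriptions of nonterminals in [18], remains open.

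## References

[1] Angluin, D.: Inductive inference of formal languages from positive data. Information and Control 45(2), 117–135 (1980)

[2] Asveld, P.R.J.: Time and space complexity of inside-out macro languages. International Journal of Computer Mathematics 10, 3–14 (1981)

[3] Clark, A.: Learning context free grammars with the syntactic concept lattice. In: ICGI 2010. LNCS, vol. 6339, pp. 38–51 (2010)

[4] Clark, A., Eyraud, R.: Polynomial identification in the limit of substitutable context-free languages. Journal of Machine Learning Research 8, 1725–1745 (2007)

[5] Clark, A., Kanazawa, M., Kobele, G.M., Yoshinaka, R.: Distributional learning of some nonlinear tree grammars. Fundamenta Informaticae 146(4), 339–377 (2016)

[6] Clark, A., Yoshinaka, R.: Distributional learning of parallel multiple context-free grammars. Machine Learning 96, 5–31 (2014)

[7] Engelfriet, J., Schmidt, E.M.: IO and OI. I. Journal of Computer and System Sciences 15(3), 328–353 (1977)

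[8] Gold, E.M.: Language identification in the limit. Information and Control 10(5), 447–474 (1967)

[9] Kanazawa, M., Yoshinaka, R.: Distributional learning and context/substructure enumerability in nonlinear tree grammars. In: Formal Grammar 2015/2016. LNCS, vol. 9804 (2016)

[10] Kanazawa, M., Yoshinaka, R.: The strong, weak, and very weak finite context and kernel properties. In: LATA 2017. LNCS, vol. 10168 (2017)

[11] Kasprzik, A., Yoshinaka, R.: Distributional learning of simple context-free tree grammars. In: ALT 2011. LNAI, vol. 6925, pp. 398–412 (2011)

[12] Lassez, J.-L., Maher, M.J., Marriott, K.: Unification revisited. In: Foundations of Deductive Databases and Logic Programming, pp. 587–625 (1988)

[13] Müller-Olm, M., Rüthing, O., Seidl, H.: Checking Herbrand equalities and beyond. In: VMCAI 2005. LNCS, vol. 3385, pp. 79–96 (2005)

[14] Parikh, R.J.: On context-free languages. Journal of the ACM 13(4), 570–581 (1966)

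[15] Pitt, L.: Inductive inference, DFAs, and computational complexity. In: Analogical and Inductive Inference. LNCS, vol. 397, pp. 18–44 (1989)

[16] Plotkin, G.D.: A note on inductive generalization. Machine Intelligence 5, 153–163 (1970)

[17] Robinson, J.A.: A machine-oriented logic based on the resolution principle. Journal of the ACM 12(1), 23–41 (1965)

[18] Kanazawa, M., Yoshinaka, R.: Extending distributional learning from positive data and membership queries. In: ICGI 2023. PMLR, vol. 217, pp. 8–22 (2023)

[19] Yoshinaka, R.: Towards dual approaches for learning context-free grammars based on syntactic concept lattices. In: DLT 2011. LNCS, vol. 6795, pp. 429–440 (2011)

[20] Yoshinaka, R.: An attempt towards learning semantics: Distributional learning of IO context-free tree grammars. In: TAG+11, pp. 90–98 (2012)
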